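# A SHORT PROOF OF THE EXISTENCE AND BOUNDEDNESS OF STRONG KKT MULTIPLIERS UNDER A MANGASARIAN–FROMOVITZ CONDITION

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of a theorem of Ansari Ardali and Nobakhtian on strong Karush-Kuhn-Tucker multipliers. The objectives and inequality constraints are locally Lipschitz with bounded upper semi-regular convexificators, and the equality constraints are continuously differentiable. The set constraint is locally closed, or arbitrary if there are no equalities. Under their constraint qualification, we show that the multiplier set is nonempty and compact at every local weakly efficient solution, so isolated and proper efficiency are treated at once. A counterexample shows that the closedness assumption, which is absent from the original statement, cannot simply be dropped.

*AMS 2010 Subject Classification:* 90C29, 90C46, 49J52.

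*Key words:* strong KKT multipliers, convexificator, constraint qualification, penalty function, weak efficiency.

## 1. INTRODUCTION

A Karush-Kuhn-Tucker (KKT) multiplier of a multiobjective problem is called strong if it gives positive weight to every objective. We are concerned with conditions under which such multipliers exist and form a bounded set.

For smooth scalar programs, Gauvin [7] showed that the multiplier set at a local minimizer is nonempty and bounded exactly when the Mangasarian-Fromovitz condition holds. Nguyen, Strodiot and Mifflin [14] treated locally Lipschitz programs. Vector problems were studied by Dutta and Lalitha [6] and, by means of convexificators, by Li and Zhang [12]. Ansari Ardali and Nobakhtian [1, Theorems 3.11 and 3.13] obtained existence and boundedness of strong multipliers at local isolated and local properly efficient solutions, under a qualification called (CQ2).

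The proof in [1] has several layers. The problem is reduced to one scalar program per objective or, for proper efficiency, to a weighted sum. A scalar multiplier rule is then applied. The equalities are separated from the set constraint by two imported results: the formula for the Clarke cones of a smooth manifold, and Rockafellar's intersection theorem [15, Theorem 5]. Finally, boundedness is obtained from Gordan's theorem and a perturbation argument for each sign pattern of the equality multipliers.

The proof below needs no scalarization, no calculus of convexificators or normal cones, no implicit function theorem and no discussion of sign patterns. A short penalty argument produces feasible points, and one separation produces multipliers. Testing the resulting equation on finitely many fixed vectors then gives positivity and boundedness together. The only result taken from nonsmooth analysis is that the Clarke tangent cone is a closed convex cone.

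The statement in [1] needs one correction. It allows an arbitrary constraint set $C$, although Rockafellar's theorem concerns closed sets, and Example 3.6 shows that it is false in that generality. We therefore assume that $C$ is locally closed when equality constraints are present. No other hypothesis is added, and boundedness does not need this one.

The ingredients have earlier sources. The separation step follows the pattern of [1, Lemma 3.8], attributed there to Golestani and Nobakhtian [8]. Testing multipliers against a Mangasarian-Fromovitz direction is the classical idea behind [7]. Lemma 3.3, which we prove in full, is a known result of Lyusternik type (see [2, Section 4.3]). Its proof combines the minimization of a residual, familiar from metric regularity [10], with a quadratic term in the spirit of McShane [13]. For recent penalty proofs of other multiplier rules, see [9, 11]. A scalar rule for Dini derivatives, based on the implicit function theorem, is given in [3].

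Section 2 fixes the notation. Section 3 contains the lemma, the theorem and the counterexample.

## 2. PRELIMINARIES

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and co, cl and int for convex hull, closure and interior. The polar of $S\subset\mathbb R^n$ is $S^-=\{u:\langle u,x\rangle\le0\ \ \forall x\in S\}$. A set $C$ is *locally closed* at $\bar x\in C$ if $C\cap U$ is closed for some closed ball $U$ of positive radius centered at $\bar x$.

The Clarke tangent and normal cones to $C$ at $\bar x\in C$ are

$$T^c(C,\bar x)=\{v:\ \forall x_r\in C,\ x_r\to\bar x,\ \forall t_r\downarrow0,\ \exists v_r\to v\text{ with }x_r+t_rv_r\in C\},$$

$$N^c(C,\bar x)=T^c(C,\bar x)^-.$$

The first is a closed convex cone [4, Section 2.4], so $N^c(C,\bar x)^-=T^c(C,\bar x)$.

A closed set $\partial^*\varphi(\bar x)\subset\mathbb R^n$ is an *upper semi-regular convexificator* [5] of $\varphi$ at $\bar x$ if

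$$\limsup_{t\downarrow0}\frac{\varphi(\bar x+tv)-\varphi(\bar x)}{t}\le\sup_{a\in\partial^*\varphi(\bar x)}\langle a,v\rangle\qquad\forall v\in\mathbb R^n.$$

Taking $v=0$ shows that such a set is nonempty. If $\varphi$ is Lipschitz near $\bar x$, $t_r\downarrow0$ and $x_r=\bar x+t_rv+o(t_r)$, then $\varphi(x_r)=\varphi(\bar x+t_rv)+o(t_r)$. Hence

$$\limsup_{r\to\infty}\frac{\varphi(x_r)-\varphi(\bar x)}{t_r}\le\sup_{a\in\partial^*\varphi(\bar x)}\langle a,v\rangle.\tag{2.1}$$

We use the separation theorem in the following form: if $Z\subset\mathbb R^n$ is nonempty, closed and convex and $0\notin Z$, then some $v$ satisfies $\langle z,v\rangle<0$ for all $z\in Z$.

## 3. MAIN RESULTS

Let $C\subset\mathbb R^n$, $K=\{1,\dots,p\}$, $I=\{1,\dots,m\}$ and $h=(h_1,\dots,h_q)$, where $p\ge1$ and $m,q\ge0$. We study the problem

$$\min\ (f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_i(x)\le0\ (i\in I),\quad h(x)=0,\quad x\in C.\tag{P}$$

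Fix a feasible point $\bar x$ and put $I(\bar x)=\{i\in I:g_i(\bar x)=0\}$.

*Assumption 3.1.* Each $f_k$ and $g_i$ is Lipschitz near $\bar x$ and has a bounded upper semi-regular convexificator there. The map $h$ is continuously differentiable.

We abbreviate

$$T=T^c(C,\bar x),\qquad N=N^c(C,\bar x),\qquad B=h'(\bar x),$$

so that $B^\top\gamma=\sum_j\gamma_j\nabla h_j(\bar x)$. The set $\Lambda(\bar x)$ of *strong KKT multipliers* consists of all $(\lambda,\mu,\gamma)\in\mathbb R^{p+m+q}$ such that

$$0\in\sum_{k\in K}\lambda_k\operatorname{co}\partial^*f_k(\bar x)+\sum_{i\in I}\mu_i\operatorname{co}\partial^*g_i(\bar x)+B^\top\gamma+N,$$

$$\lambda_k>0\ \ (k\in K),\qquad\sum_{k\in K}\lambda_k=1,\qquad\mu_i\ge0,\quad\mu_ig_i(\bar x)=0\ \ (i\in I).$$

*Definition 3.2.* The point $\bar x$ is

- *local weakly efficient* if $\max_k\,(f_k(x)-f_k(\bar x))\ge0$,
- *local isolated efficient* if $\max_k\,(f_k(x)-f_k(\bar x))\ge\beta\|x-\bar x\|$ for a fixed $\beta>0$,
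- *local properly efficient* if $\sum_k\rho_k(f_k(x)-f_k(\bar x))\ge0$ for fixed $\rho_1,\dots,\rho_p>0$,

in each case for all feasible $x$ near $\bar x$.

The last two notions are those of [1], and each clearly implies the first.

The following lemma turns a tangent direction into points of $C$ that satisfy the equalities exactly.

**LEMMA 3.3.** *Suppose that $h$ is continuously differentiable, that $B(T)=\mathbb R^q$, and that $C$ is locally closed at $\bar x$ or $q=0$. If $v\in T$ and $Bv=0$, then there are $t_r\downarrow0$ and $x_r\in C$ with*

$$x_r=\bar x+t_rv+o(t_r),\qquad h(x_r)=0.$$

*Proof.* For $q=0$ this follows from the definition of $T$. Otherwise, translate so that $\bar x=0$ and take a closed ball $U$ about $0$ with $C\cap U$ compact. Put $t_r=1/r$ and let $x_r$ minimize

$$P_r(x)=\|h(x)\|+\frac{\|x-t_rv\|^2}{t_r}$$

over $C\cap U$. Since $v\in T$, the set $C$ contains points $t_rv+o(t_r)$. Since $h(0)=0$ and $Bv=0$, the value of $P_r$ at these points is $o(t_r)$. Thus $P_r(x_r)=o(t_r)$, that is,

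$$s_r:=\|h(x_r)\|=o(t_r),\qquad x_r-t_rv=o(t_r).\tag{3.1}$$

It remains to show that $s_r=0$ for all large $r$. If not, pass to a subsequence along which $s_r>0$, $s_r\downarrow0$ and $h(x_r)/s_r$ converges to some $y$. Choose $w\in T$ with $Bw=-y$. By the definition of $T$, there are $w_r\to w$ with $x_r':=x_r+s_rw_r\in C$, and $x_r'\in U$ for large $r$. As $h$ is continuously differentiable,

$$h(x_r')=h(x_r)+s_rBw_r+o(s_r)=o(s_r).$$

Together with (3.1), this gives

$$\frac{P_r(x_r')-P_r(x_r)}{s_r}=\frac{\|h(x_r')\|}{s_r}-1+\frac{2\langle x_r-t_rv,w_r\rangle+s_r\|w_r\|^2}{t_r}\longrightarrow-1,$$

which contradicts the minimality of $x_r$. $\square$

It is convenient to index the objectives and the active constraints together. Let $L$ be the disjoint union of $K$ and $I(\bar x)$. For $\ell\in L$, let $\varphi_\ell$ be the corresponding function $f_k$ or $g_i$, and put

$$A_\ell=\operatorname{co}\partial^*\varphi_\ell(\bar x),\qquad A=\operatorname{co}\bigcup_{\ell\in L}A_\ell.$$

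Under Assumption 3.1 these sets are nonempty, convex and compact. In this notation, the qualification of [1, Definition 3.10] reads as follows.

*Definition 3.4.* Condition (CQ2) holds at $\bar x$ if $B$ has rank $q$ and, for each $k\in K$, there is a unit vector $d_k\in\operatorname{int}T$ such that

$$Bd_k=0,\qquad\langle a,d_k\rangle<0\quad\text{for all }a\in A_\ell,\ \ell\in L\setminus\{k\}.$$

**THEOREM 3.5.** *Let $\bar x$ be a local weakly efficient solution of (P), for instance a local isolated or local properly efficient solution. Suppose that Assumption 3.1 and (CQ2) hold at $\bar x$, and that $C$ is locally closed at $\bar x$ or $q=0$. Then $\Lambda(\bar x)$ is a nonempty compact subset of $\mathbb R^{p+m+q}$.*

*Proof. Step 1: the equality constraints.* For any $u\in\mathbb R^n$ and large $s>0$, the vector $u+sd_1=s(d_1+u/s)$ lies in $T$ and has the same image under $B$ as $u$. Hence $B(T)=B(\mathbb R^n)=\mathbb R^q$.

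Choose $w_j^\pm\in T$ with $Bw_j^\pm=\pm e_j$, where $e_1,\dots,e_q$ is the standard basis, and let $c>0$ bound their norms. If $z=B^\top\gamma+\eta$ with $\eta\in N$, then $\pm\gamma_j=\langle z-\eta,w_j^\pm\rangle\ge-c\|z\|$. Therefore

$$|\gamma_j|\le c\,\|B^\top\gamma+\eta\|\qquad(\gamma\in\mathbb R^q,\ \eta\in N,\ 1\le j\le q).\tag{3.2}$$

In particular, the convex cone $W=B^\top(\mathbb R^q)+N$ is closed. Indeed, if $B^\top\gamma^r+\eta^r\to z$ with $\eta^r\in N$, then $(\gamma^r)$ has a cluster point $\gamma$ by (3.2), and $z-B^\top\gamma\in N$.

*Step 2: separation.* Suppose that $0$ is not in the closed convex set $A+W$. Then some $v$ satisfies $\langle a+z,v\rangle<0$ for all $a\in A$ and $z\in W$. Taking $z=0$ gives $\max_{a\in A}\langle a,v\rangle<0$. Since $W$ is a cone, we also have $v\in W^-$, that is, $Bv=0$ and $v\in N^-=T$.

Take the points $x_r$ of Lemma 3.3. By (2.1), $\varphi_\ell(x_r)<\varphi_\ell(\bar x)$ for all $\ell\in L$ and all large $r$. The inactive inequalities also hold at $x_r$ for large $r$, by continuity. So $x_r$ is feasible and strictly improves every objective, contrary to weak efficiency.

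Thus $0\in A+W$. In other words, the system

$$\sum_{\ell\in L}\alpha_\ell a_\ell+B^\top\gamma+\eta=0,\qquad\alpha_\ell\ge0,\quad a_\ell\in A_\ell,\quad\gamma\in\mathbb R^q,\quad\eta\in N,\tag{3.3}$$

has a solution with $|\alpha|:=\sum_{\ell}\alpha_\ell=1$.

*Step 3: positivity and boundedness.* Let $M=\max_{a\in A}\|a\|$. By compactness there is $\delta>0$ such that $\langle a,d_k\rangle\le-\delta$ whenever $k\in K$, $\ell\in L\setminus\{k\}$ and $a\in A_\ell$. For any solution of (3.3), the inner product with $d_k$ gives

$$0\le-\langle\eta,d_k\rangle=\sum_{\ell\in L}\alpha_\ell\langle a_\ell,d_k\rangle\le M\alpha_k-\delta\,(|\alpha|-\alpha_k).$$

With $\kappa=1+M/\delta$, this inequality and (3.2) yield

$$|\alpha|\le\kappa\,\alpha_k\quad(k\in K),\qquad|\gamma_j|\le cM|\alpha|\quad(1\le j\le q).\tag{3.4}$$

The solution found in Step 2 therefore has $\alpha_k>0$ for every $k\in K$. Dividing (3.3) by $\sum_{k\in K}\alpha_k$ and giving the inactive constraints zero multipliers, we obtain an element of $\Lambda(\bar x)$.

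Conversely, each $(\lambda,\mu,\gamma)\in\Lambda(\bar x)$ gives a solution of (3.3) with $\alpha_k=\lambda_k\le1$ and $|\alpha|=1+\sum_i\mu_i$. By (3.4),

$$\lambda_k\ge\frac1\kappa,\qquad\sum_{i\in I}\mu_i\le\kappa-1,\qquad|\gamma_j|\le cM\kappa.\tag{3.5}$$

Hence $\Lambda(\bar x)$ is bounded. It is closed because the $A_\ell$ are compact, $N$ is closed, and the bound $\lambda_k\ge1/\kappa$ persists in the limit. $\square$

Efficiency and local closedness were used only in Step 2, so the bounds (3.5) hold without them. Existence, however, can fail for an arbitrary set $C$, even when all the functions are linear.

*Example 3.6.* In $\mathbb R^2$, let

$$f_1(x)=f_2(x)=g_1(x)=x_1,\qquad h(x)=x_2,\qquad C=\{x:x_2\ne0\}\cup\{(0,0)\},$$

with the gradients as convexificators. The only feasible point is $\bar x=(0,0)$, so it is both isolated efficient and properly efficient. Since $C$ is dense, $T=\mathbb R^2$ and $N=\{0\}$. Condition (CQ2) holds with $d_1=d_2=(-1,0)$. Thus all the printed hypotheses of [1, Theorems 3.11 and 3.13] are met. But the first coordinate of the multiplier inclusion reads $\lambda_1+\lambda_2+\mu_1=0$, so $\Lambda(\bar x)=\emptyset$.

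*Remark 3.7.* Such a failure can occur only if $C$ omits interior points of its closure arbitrarily near $\bar x$. More precisely, local closedness in Theorem 3.5 may be weakened to

$$U\cap\operatorname{int}\operatorname{cl}C\subset C\quad\text{for some neighborhood }U\text{ of }\bar x,$$

which also holds for every convex set $C$. This supplement uses a result of Rockafellar [15] (see also [4, Section 2.5]): if $D\subset\mathbb R^n$ is closed and $v\in\operatorname{int}T^c(D,\bar x)$, then there is $\varepsilon>0$ such that $\bar x+tu\in D$ whenever $0<t<\varepsilon$ and $\|u-v\|<\varepsilon$.

In Step 2, replace $v$ by $v+sd_1$ with $s>0$ small. Then $v\in\operatorname{int}T$, while $Bv=0$ and $\max_{a\in A}\langle a,v\rangle<0$ still hold. Apply Lemma 3.3 to $D=\operatorname{cl}C$, whose Clarke tangent cone at $\bar x$ is also $T$. By the quoted result, the points $x_r$ eventually lie in $U\cap\operatorname{int}D\subset C$. The rest of the proof is unchanged.

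## REFERENCES

[1] A. Ansari Ardali and S. Nobakhtian, *Boundedness of the strong KKT multipliers for proper and isolated efficiencies in nonsmooth multiobjective optimization.* Journal article, received 1 September 2014.

[2] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis.* Birkhäuser, Boston, 1990.

[3] M. Bachir and R. Lyu, *Multiplier rules for Dini-derivatives in a topological vector space.* arXiv:2305.06765.

[4] F.H. Clarke, *Optimization and Nonsmooth Analysis.* Wiley Interscience, New York, 1983.

[5] J. Dutta and S. Chandra, *Convexificators, generalized convexity and vector optimization.* Optimization **53** (2004), 77–94.

[6] J. Dutta and C.S. Lalitha, *Bounded sets of KKT multipliers in vector optimization.* J. Global Optim. **36** (2006), 425–437.

[7] J. Gauvin, *A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming.* Math. Program. **12** (1977), 136–138.

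[8] M. Golestani and S. Nobakhtian, *Convexificators and strong Kuhn-Tucker conditions.* Comput. Math. Appl. **64** (2012), 550–557.

[9] G. Haeser and D. Oliveira dos Santos, *A simple proof of existence of Lagrange multipliers.* arXiv:2402.05335.

[10] A.D. Ioffe, *Metric regularity. Theory and applications – a survey.* arXiv:1505.07920.

[11] V.I. Ivanov, *Optimality conditions via exact penalty functions.* arXiv:2602.17795.

[12] X.F. Li and J.Z. Zhang, *Existence and boundedness of the Kuhn-Tucker multipliers in nonsmooth multiobjective optimization.* J. Optim. Theory Appl. **145** (2010), 373–386.

[13] E.J. McShane, *The Lagrange multiplier rule.* Amer. Math. Monthly **80** (1973), 922–925.

[14] V.H. Nguyen, J.J. Strodiot and R. Mifflin, *On conditions to have bounded multipliers in locally Lipschitz programming.* Math. Program. **18** (1980), 100–106.

[15] R.T. Rockafellar, *Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$.* Nonlinear Anal. **3** (1979), 145–154.
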